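\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathptmx}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\mathrm{Lip}_1(c)}

\title{The Least Noise That Stops Manipulation in Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how little noise in the features is enough to stop manipulation in strategic classification. Braverman and Garg showed that Gaussian noise can make a deterministic threshold classifier \emph{manipulation-proof}, and hence equally accurate on subpopulations that differ only in their costs. Their noise is of the same order as the largest manipulation a player can afford. We show that far less suffices, and we prove matching or nearly matching lower bounds.

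Choose units so that raising a feature by $1$ costs as much as acceptance is worth. Our results are as follows.
\begin{itemize}
\item With one feature and $m$ cutoffs, the least standard deviation that permits a nontrivial manipulation-proof classifier is $(1+o(1))\sqrt{2\ln m}/(\pi m)$.
\item With $d$ features, linear classifiers need noise $1/\sqrt{2\pi d}$ in each feature. Our main construction is a deterministic \emph{monotone} classifier that needs only $O(\ln^2 d/d)$. It is an analogue of the Ajtai--Linial coin-flipping function that works under every translate of the Gaussian measure at once.
\item Every nontrivial monotone classifier needs noise $\Omega(\ln d/d)$.
\item Both constructions reproduce, up to $o(1)$, the optimal lottery on the total score, although the noise in the total score tends to zero. In particular, the gains in accuracy and fairness in the example of Braverman and Garg are available at arbitrarily small noise.
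\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that an employer hires everyone whose test score reaches a published bar. An applicant just below the bar then gains a great deal from a small amount of coaching, even if the coaching does nothing for her ability. Strategic classification \cite{BS11,HMPW16} studies this interaction as a game in which a Jury publishes a classifier and contestants pay to change their features in response.

Braverman and Garg \cite{BG20} gave two ways to remove the incentive. The first is a lottery, in which the probability of acceptance grows with the score no faster than the cost of raising the score. They proved that a lottery of this kind maximizes \emph{efficiency}, which is accuracy minus the effort wasted by qualified contestants. However, a Jury may be forbidden to treat identical applications differently. Their second remedy keeps a deterministic threshold and lets the test be noisy. Once the noise is large enough, nobody gains by moving. Subpopulations with different costs are then treated alike, and overall accuracy can even improve.

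The second remedy requires a poor test. If acceptance is worth the cost of $100$ points of coaching, then the standard deviation of the noise must be about $40$ points. This leads to our question: how accurate can the measurements be, if a deterministic classifier is to give nobody a reason to manipulate?

For unrestricted classifiers there is no limit, because the Jury can use the low-order digits of a noisy score as her coins. Such a rule switches between acceptance and rejection many times, and it sometimes rejects an applicant whom it would have accepted with a lower score. We therefore consider two restrictions. One bounds the number of switches. The other requires that a higher score never hurts.

\subsection{Our contributions}

We work in the noisy-feature model of \cite{BG20}, with one or more features. Raising a feature costs $1$ per unit, lowering it is free, and acceptance is worth $1$. Each feature is observed with independent Gaussian noise of standard deviation $\sigma$. A classifier is \emph{manipulation-proof} if no contestant, wherever she is located, gains more from any move than it costs. This is an exact requirement, with no additive slack. In these units, the threshold classifier of \cite{BG20} needs $\sigma\ge 1/\sqrt{2\pi}$.

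\subsubsection{One feature and several cutoffs}

We first find the rate at which cutoffs can be exchanged for noise, including its leading constant.

\begin{theorem*}[Informal statement of Theorem \ref{thm:cutoffs}]
The least noise at which a nontrivial classifier with $m$ cutoffs can be manipulation-proof is $(1+o(1))\sqrt{2\ln m}/(\pi m)$.
\end{theorem*}

An asymptotically optimal classifier resembles a vernier scale. Acceptance switches on at $n$ evenly spaced scores and switches off at $n-1$ evenly spaced scores. The resulting acceptance probability tends to the most efficient lottery. Consequently, the example in \cite[Theorem 5]{BG20}, where noise gives both fairness and higher accuracy, works at every sufficiently small positive noise level (Corollary \ref{cor:small}).

\subsubsection{Many features and a monotone classifier}

With one feature, a monotone classifier is a threshold, so the noise level of \cite{BG20} cannot be lowered. Suppose instead that the score is a total of $d$ separately measured parts. A threshold on the total needs $\sigma\ge1/\sqrt{2\pi d}$, which puts exactly as much noise in the total as before. No monotone rule built from finitely many linear tests does better (Proposition \ref{prop:linear}). One might therefore expect monotonicity to force a noisy total. Our main result is that it does not.

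\begin{theorem*}[Informal statement of Theorems \ref{thm:upper} and \ref{thm:lower}]
There is a deterministic monotone classifier on $d$ features that is manipulation-proof at noise $O(\ln^2 d/d)$ and reproduces the optimal lottery on the total score up to $o(1)$. No nontrivial monotone classifier is manipulation-proof at noise $o(\ln d/d)$.
\end{theorem*}

Here the Jury learns the total to within $O(\ln^2 d/\sqrt d)$, tosses no coins, and never penalizes a higher score. Even so, each contestant faces a lottery spread over a whole unit of total score. Under Euclidean costs, linear classifiers need constant noise in every dimension, while the least noise for monotone classifiers is $d^{-1/2}$ up to logarithmic factors (Corollary \ref{cor:lp}).

\subsection{Related Work}

The closest work is \cite{BG20}, from which we take the model, the Lipschitz condition and the benchmark. We know of no earlier bounds on the least noise needed by non-threshold classifiers in that model. Randomized strategic classifiers are studied further in \cite{GG25}. The papers \cite{FK22,PS22,SZ26} show in various economic models that a decision maker can gain from underusing or degrading manipulable information. The paper \cite{JMH21} puts the noise in the agents' perception of the classifier, and \cite{PP25} finds that rules with two cutoffs can be optimal when agents choose among a few behaviors. The paper \cite{WCL22} derandomizes Lipschitz classifiers by hashing. Its incentive guarantee holds in expectation over the sampled classifier, whereas ours holds for one fixed, published classifier.

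That noisy observations can stand in for coins is the classical idea of purification \cite{AKR83}. Our one-dimensional classifier is a form of pulse-width modulation. Its lower bound adapts the Sturm--Hurwitz argument that a function with no low frequencies must change sign often (see \cite{EN04}). A trade-off of the same order arises in approximation by finite Gaussian mixtures \cite{MWY24}.

Our monotone classifier draws on collective coin flipping \cite{BL85}. Its shape, an AND of many random ORs of ANDs, is due to Ajtai and Linial \cite{AL93}, and its two logarithms arise for the same reason as theirs. Explicit monotone versions appear in \cite{Mek17,IV24}, and \cite{IV24} also treats biased bits. Each of these functions is designed for a given input distribution. In our problem the contestant chooses the distribution, by choosing its mean anywhere in $\R^d$. By Proposition \ref{prop:linear}, feeding thresholded features into any of these functions gives no improvement over a linear classifier. What is new is a single nontrivial monotone set whose geometric influences, in the sense of \cite{KMS12}, are $O(\ln^2 d/d)$ under \emph{every} translate of the standard Gaussian measure. Our lower bound for monotone classifiers is a short deduction from Keller's version \cite{Kel11} of the Kahn--Kalai--Linial theorem \cite{KKL88}.

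\subsection{Organization}

Section \ref{sec:model} gives the model and the benchmark. Section \ref{sec:cutoffs} treats a single feature. Section \ref{sec:monotone} constructs the monotone classifier, and Section \ref{sec:lower} shows that it is nearly optimal.

\section{Preliminaries}\label{sec:model}

We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, and $\varphi_\sigma(x)=\varphi(x/\sigma)/\sigma$. The letter $Z$ denotes a standard Gaussian vector. Let $a^+=\max\{a,0\}$ and $\one=(1,\dots,1)$. Inequalities between vectors are coordinatewise. The \emph{total score} of $x\in\R^d$ and the \emph{ramp} are
\[
s(x)=\sum_{i=1}^d x_i,\qquad r(a)=\min\{a^+,1\}.
\]

\subsection{The Model}

A contestant has a private signal $y\in\R^d$ and is qualified with probability $h(y)$. The Jury publishes a Borel classifier $f:\R^d\to\{0,1\}$. The contestant may then change her signal to $y'$, without changing her qualification, at cost
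\[
c(y,y')=\sum_{i=1}^d (y_i'-y_i)^+ .
\]
Noise is drawn afterwards, and the Jury applies $f$ to the features $y'+\sigma Z$. Thus the acceptance probability at signal $y$ is the smooth function
\[
q(y)=\E f(y+\sigma Z).
\]
A contestant moves only if $q(y')-q(y)>c(y,y')$. For $d=1$ this is the model of \cite[Section 5.1]{BG20}, with the cost of the cheaper subpopulation normalized to $1$ per unit.

Let $\Lip$ be the set of functions $g:\R^d\to[0,1]$ with $g(y')-g(y)\le c(y,y')$ for all $y,y'$. We call $f$ \emph{manipulation-proof at noise $\sigma$} if $q\in\Lip$. Equivalently,
\begin{equation}\label{eq:mp}
0\le \partial_i q(y)\le 1\qquad\text{for all $y\in\R^d$ and all $i$.}
\end{equation}
If the population has full support, then by continuity this is the same as saying that almost no contestant has a profitable move. We call $f$ \emph{nontrivial} if it is not almost everywhere constant, and \emph{monotone} if $x\le x'$ implies $f(x)\le f(x')$.

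We use three simple facts.
\begin{enumerate}
\item \emph{More noise.} A classifier that is manipulation-proof at noise $\sigma$ remains so at any larger noise, since the new $q$ is an average of translates of the old one.
\item \emph{Dilation.} If $0\le\partial_i q\le\kappa$ everywhere at noise $\sigma$, then $x\mapsto f(x/\kappa)$ is manipulation-proof at noise $\kappa\sigma$. Its acceptance probability is $q(y/\kappa)$.
\item \emph{Fairness.} Under a manipulation-proof classifier, nobody whose cost function is at least $c$ moves. Hence all such subpopulations with the same distribution of signals and the same $h$ are classified with equal accuracy. This is the notion of fairness used in \cite{BG20}.
\end{enumerate}

\subsection{The Benchmark}

If nobody moves and signal $y$ is accepted with probability $g(y)$, then accuracy and efficiency both equal
\[
U(g)=\E_y\big[g(y)(2h(y)-1)+1-h(y)\big].
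\]
Our benchmark is $E^*=\sup_{g\in\Lip}U(g)$, the accuracy of the best manipulation-proof lottery applied to the noiseless signal. For $d=1$, \cite[Theorem 1]{BG20} shows that no randomized classifier is more efficient, whether or not it induces manipulation.

The next proposition explains why we aim to reproduce the ramp. It covers every one-dimensional population in which $h$ crosses $1/2$ once, from below. It also covers i.i.d.\ Gaussian scores when qualification depends in this way on the total.

\begin{proposition}\label{prop:ramp}
Suppose $y=v+(S/d)\one$, where $s(v)=0$ and $v$ is independent of $S$. Suppose $h(y)=h_0(S)$, where $h_0\le 1/2$ on $(-\infty,\theta)$ and $h_0\ge1/2$ on $(\theta,\infty)$. If $f$ is manipulation-proof and $|q(y)-r(s(y))|\le\gamma$ for all $y$, then some translate of $f$ has accuracy at least $E^*-\gamma$.
\end{proposition}

\begin{proof}
For $g\in\Lip$, the function $G(a)=\E_v\, g(v+(a/d)\one)$ is nondecreasing, $1$-Lipschitz and $[0,1]$-valued. Up to a term independent of $g$, we have $U(g)=\E[G(S)(2h_0(S)-1)]$. The function $a\mapsto r(a-\theta+G(\theta))$ is at most $G$ for $a\le\theta$ and at least $G$ for $a\ge\theta$. Replacing $G$ by it therefore does not decrease accuracy. By compactness, $E^*$ is attained by $r(s(y)-b)$ for some $b\in[\theta-1,\theta]$. The acceptance probability of $f(x-(b/d)\one)$ is within $\gamma$ of this function.
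\end{proof}

\section{Extra Cutoffs Can Replace Almost All of the Noise}\label{sec:cutoffs}

In this section $d=1$. A classifier has \emph{$m$ cutoffs} if $m$ points divide $\R$ into intervals on which its value alternates. With one cutoff, $\max|q'|=1/(\sqrt{2\pi}\sigma)$, so we need $\sigma\ge1/\sqrt{2\pi}\approx 0.40$.

As a first improvement, accept on $[\frac14,\frac12)\cup[\frac34,\infty)$ and take $\sigma=\frac14$. With $z=4y-2$,
\[
q'(y)=4\big(\varphi(z+1)-\varphi(z)+\varphi(z-1)\big)=4\varphi(z)\big(2e^{-1/2}\cosh z-1\big).
\]
This is positive, and its maximum is numerically about $0.96$. The rejected interval flattens $q$ where it would otherwise be steepest. The following theorem says how far this idea can go.

\begin{theorem}\label{thm:cutoffs}
Let $\sigma_m$ be the infimum of the noise levels at which some nontrivial classifier with at most $m$ cutoffs is manipulation-proof. As $m\to\infty$,
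\[
\sigma_m=(1+o(1))\,\frac{\sqrt{2\ln m}}{\pi m}.
\]
The upper bound is achieved by explicit classifiers with $\sup_y|q(y)-r(y)|=O(1/\ln m)$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Let $n=\lceil m/2\rceil$, and set
\[
a_j=\frac{j-1/2}{n}\quad(1\le j\le n),\qquad b_j=\frac{j-1/2}{n-1}\quad(1\le j\le n-1).
\]
Then $0<a_1<b_1<a_2<\dots<b_{n-1}<a_n<1$. Let $f$ accept on the intervals $[a_j,b_j)$ and on $[a_n,\infty)$. It has $2n-1\le m$ cutoffs, and
\begin{equation}\label{eq:vernier}
q'(y)=\sum_{j=1}^n\varphi_\sigma(y-a_j)-\sum_{j=1}^{n-1}\varphi_\sigma(y-b_j).
\end{equation}
Take $\omega=\sqrt{2\ln n+4\ln\ln n}$ and $\sigma=\omega/(2\pi(n-1))$. Let $J(y)=\int_0^1\varphi_\sigma(y-x)\,dx$.

\begin{claim}\label{cl:em}
$\gamma:=\sup_y|q'(y)-J(y)|=O(1/\ln n)$.
\end{claim}

\noindent\emph{Proof.} The Euler--Maclaurin formula for the midpoint rule states that, for smooth $u$ and integers $k,p\ge1$,
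\[
\sum_{j=1}^k u\Big(\frac{j-1/2}{k}\Big)=k\int_0^1u+\sum_{l=1}^p\beta_l\,k^{1-2l}\int_0^1u^{(2l)}+\rho,
\qquad |\rho|\le\frac{4k}{(2\pi k)^{2p}}\int_0^1|u^{(2p)}|.
\]
Here $\beta_l=B_{2l}(1/2)/(2l)!$, with $B_{2l}$ the Bernoulli polynomial, and $|\beta_l|\le4(2\pi)^{-2l}$.

Take $u(x)=\varphi_\sigma(y-x)$. The $j$th Hermite polynomial has Gaussian $L_2$ norm $\sqrt{j!}$, so $\int_\R|u^{(j)}|\le\sqrt{j!}\,\sigma^{-j}$. Apply the formula with $k=n$ and $k=n-1$, and subtract. Since $|n^{1-2l}-(n-1)^{1-2l}|\le 2l(n-1)^{-2l}$, we get
\[
|q'(y)-J(y)|\le 8\sum_{l=1}^p l\,t_l+8n\,t_p,\qquad\text{where } t_l=\frac{\sqrt{(2l)!}}{\omega^{2l}}.
\]
Choose $p=\lfloor\omega^2/2\rfloor$. Then $t_1\ge t_2\ge\dots\ge t_p$, so $\sum_l l\,t_l\le t_1+2t_2+p^2t_3=O(\omega^{-2})$. Stirling's formula gives $t_p=O(\sqrt\omega\,e^{-\omega^2/2})$, so $nt_p=O(\sqrt\omega/\ln^2n)$. The claim follows.

\medskip
By Claim \ref{cl:em}, $q'\le1+\gamma$ everywhere. For large $n$ we have $J\ge1/3$ on $[0,1]$, so $q'>0$ there. For $y\notin[0,1]$, order the terms of \eqref{eq:vernier} by the distance of their cutoff from $y$. They alternate in sign, decrease in size and start with a positive term, so again $q'(y)\ge0$. Dilation by $1+\gamma$ now gives a manipulation-proof classifier at noise $(1+\gamma)\sigma=(1+o(1))\sqrt{2\ln m}/(\pi m)$.

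Let $\tilde q(y)=q(y/(1+\gamma))$ be its acceptance probability. Since $\int_0^1J=\E(1-\sigma|Z|)^+\ge1-\sigma$,
\[
\tilde q(1)-\tilde q(0)\ge q(1)-q(0)-\gamma\ge1-\sigma-2\gamma .
\]
Thus $\tilde q(0)\le\sigma+2\gamma$ and $\tilde q(1)\ge1-\sigma-2\gamma$. As $\tilde q$ is nondecreasing and $1$-Lipschitz, it is within $\sigma+2\gamma$ of $r$ everywhere.
\end{proof}

For the lower bound, the idea is that a Lipschitz function is barely changed by a little smoothing. Smoothing must therefore nearly annihilate $f-q$. But $f-q$ changes sign only at the cutoffs, so it correlates with a function of low frequency, and that correlation survives smoothing.

\begin{proof}[Proof of the lower bound]
Fix $\varepsilon\in(0,1)$ and let $m$ be large. Since more noise preserves manipulation-proofness, it suffices to rule out
\[
\sigma=(1-\varepsilon)\frac{\sqrt{2\ln m}}{\pi m}.
\]
Suppose that $f$ is nontrivial, has at most $m$ cutoffs, and is manipulation-proof at this noise. Fix $\eta\in(0,1/4)$ with $(1-\varepsilon)(1+2\eta)<1-2\eta$, and let $\ell=1-2\eta$.

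The function $q$ is nondecreasing, takes values in $(0,1)$, and has limits in $\{0,1\}$ at $\pm\infty$. It therefore goes from $0$ to $1$. Translate so that $q(0)=\eta$. Then $\eta\le q\le1-\eta$ on $[0,\ell]$. Put $g=f-q$. As $q$ is $1$-Lipschitz,
\begin{equation}\label{eq:smallg}
|g*\varphi_\sigma|=|q-q*\varphi_\sigma|\le\sigma\quad\text{on }\R.
\end{equation}

\emph{A test function.} Let $k=\lceil\eta m\rceil$ and
\[
\psi(x)=\alpha\,\sin^{2k}(\pi x/\ell)\prod_\tau\big(\cos(\pi x/\ell)-\cos(\pi\tau/\ell)\big),
\]
where $\tau$ ranges over the cutoffs in $(0,\ell)$. On $(0,\ell)$, the function $\psi$ changes sign exactly at the cutoffs. Choose $\alpha\in\R$ so that $\sup|\psi|=1$ and $\psi$ has the sign of $g$ there. Writing $\|\cdot\|_1$ for the $L_1$ norm on $[0,\ell]$, we have
\begin{equation}\label{eq:corr}
\int_0^\ell\psi g\ge\eta\|\psi\|_1 .
\end{equation}
The function $\psi$ is an even trigonometric polynomial of period $2\ell$, with angular frequencies at most $\Omega=\pi(m+2k)/\ell$. For such polynomials, Bernstein's inequality \cite[Chapter X]{Zyg02} says that differentiation multiplies the supremum norm, and the $L_1$ norm over a period, by at most $\Omega$. In particular $|\psi'|\le\Omega$. Since $\psi(0)=\psi(\ell)=0$, it follows that $\|\psi\|_1\ge1/\Omega$.

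\emph{Undoing the smoothing.} Define
\[
\chi=\sum_{j\ge0}\frac{(-\sigma^2/2)^j}{j!}\,\psi^{(2j)},\qquad A=e^{\sigma^2\Omega^2/2}.
\]
The series multiplies frequency $\xi$ by $e^{\sigma^2\xi^2/2}$, so $\chi*\varphi_\sigma=\psi$. The function $\chi$ is even, and Bernstein's inequality gives $\|\chi\|_1\le A\|\psi\|_1$. By the choice of $\eta$, there is a constant $\zeta>0$ such that $A\le m^{1-\zeta}$ for large $m$.

Let $\tilde g$ be the even, $2\ell$-periodic function that agrees with $g$ on $[0,\ell]$. Convolution with $\varphi_\sigma$ is self-adjoint on periodic functions and preserves evenness. Hence
\begin{equation}\label{eq:adj}
\int_0^\ell\psi g=\int_0^\ell\chi\cdot(\tilde g*\varphi_\sigma).
\end{equation}

\emph{Estimating the integral.} Let $\delta=m^{-1/2}$. On $[\delta,\ell-\delta]$, inequality \eqref{eq:smallg} gives
\[
|\tilde g*\varphi_\sigma|\le\sigma+2\Pr[\sigma|Z|>\delta]\le2\sigma .
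\]
Now let $x$ be within $\delta$ of $0$ or $\ell$. If $2j\le k$, then $\psi^{(2j)}$ vanishes to order at least $k$ at that endpoint. Taylor's theorem and Bernstein's inequality give
\[
|\psi^{(2j)}(x)|\le\Omega^{2j}\,\frac{(\Omega\delta)^k}{k!}\le\Omega^{2j}\,2^{-k},
\]
because $\Omega\delta/k\to0$. These terms contribute at most $2^{-k}A$ to $|\chi(x)|$. The terms with $2j>k$ contribute at most
\[
2^{-k/2}\sum_{j\ge0}\frac{(\sigma^2\Omega^2)^j}{j!}=2^{-k/2}A^2 .
\]
So $|\chi(x)|\le m^{-2}$ for large $m$, while $|\tilde g*\varphi_\sigma|\le1$.

Substituting these estimates into \eqref{eq:adj} and using \eqref{eq:corr}, we obtain
\[
\eta\|\psi\|_1\le2\sigma A\|\psi\|_1+m^{-2}.
\]
Therefore $\eta\le2\sigma A+\Omega m^{-2}$. The right side tends to $0$ as $m\to\infty$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:small}
Consider a one-dimensional population as in Proposition \ref{prop:ramp}. For all $\sigma,\varepsilon>0$, some deterministic classifier with finitely many cutoffs is manipulation-proof at noise $\sigma$ and has accuracy at least $E^*-\sigma-\varepsilon$.

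In particular, in the two-subpopulation example of \cite[Theorem 5]{BG20}, for every sufficiently small $\sigma>0$ there is a deterministic classifier that is exactly fair and is more accurate than every deterministic classifier on the noiseless signal.
\end{corollary}

\begin{proof}
Take the classifier of Theorem \ref{thm:cutoffs} with $m$ large, and raise its noise to $\sigma$. This changes its $1$-Lipschitz acceptance probability by at most $\sigma$. Now apply Proposition \ref{prop:ramp}.

In the example, \cite{BG20} exhibit a noisy threshold that is strictly more accurate than the noiseless deterministic optimum. Its acceptance probability lies in $\Lip$, where $c$ is the cheaper of the two costs. Hence $E^*$ also strictly exceeds the noiseless optimum. Take $\sigma+\varepsilon$ smaller than the difference.
\end{proof}

\section{Can a Monotone Classifier Manage with Little Noise?}\label{sec:monotone}

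The vernier classifier sometimes punishes a higher score. We now forbid this, and allow $d$ features instead. We begin with the familiar classifiers, for which the extra features do not reduce the noise needed in the total score.

\begin{proposition}\label{prop:linear}
Let $f$ be a nontrivial monotone classifier that is a Boolean function of finitely many tests of the form $\langle w,x\rangle\ge\tau$. If $f$ is manipulation-proof at noise $\sigma$, then $\sigma\ge1/\sqrt{2\pi d}$. A threshold on $s(x)$ attains this bound.
\end{proposition}

\begin{proof}
For a single test with $\|w\|_2=1$, we have $q(y)=\Phi((\langle w,y\rangle-\tau)/\sigma)$. The derivative $\partial_iq$ is largest in absolute value on the boundary, where it equals $w_i/(\sqrt{2\pi}\sigma)$. Moreover $\max_i|w_i|\ge1/\sqrt d$, with equality for $w=\one/\sqrt d$. This proves both assertions for a single test.

In general, let $V=\{v:s(v)=0\}$, and define $u(v)=\inf\{a:f(v+a\one)=1\}$ on $V$. By monotonicity and nontriviality, $u$ is finite and $|u(v)-u(v')|\le\|v-v'\|_\infty$. At $v+u(v)\one$, some test with $\langle w,\one\rangle\ne0$ holds with equality. So at each point, $u$ agrees with one of finitely many affine functions.

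Remove from $V$ the hyperplanes on which two distinct functions in this list agree. By continuity, $u$ is affine on each remaining cell, and some cell contains arbitrarily large balls. Hence $f$ agrees almost everywhere with one fixed linear test on arbitrarily large balls centered on the boundary of that test. At the centers of these balls, $\partial_iq$ converges to $w_i/(\sqrt{2\pi}\sigma)$, and the bound follows.
\end{proof}

Thus the boundary of a better classifier cannot contain arbitrarily large flat pieces. We will make it periodic.

\begin{theorem}\label{thm:upper}
For all sufficiently large $d$, there are $\sigma\le6400\,\ln^2 d/d$ and a monotone classifier $f:\R^d\to\{0,1\}$ such that $f$ is manipulation-proof at noise $\sigma$ and
\[
|q(y)-r(s(y))|\le2\sigma\sqrt d\qquad\text{for all }y\in\R^d .
\]
\end{theorem}

Here is an outline. The Jury publishes $M$ lists of reference transcripts. A borderline contestant passes a list if she does at least as well, in every feature, as some transcript on that list whose total is high enough. She is accepted if she passes all the lists. We draw the lists at random, so that each fixed $x$ is accepted with probability about $r(s(x))$.

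The difficulty is that the contestant picks $y$ after seeing the lists. However, two independent noisy copies of $y$ dominate almost disjoint sets of eligible transcripts. We use this to show that no $y$ makes any one list fail much more often than average. No single list then matters much, and concentration holds for all $y$ at once.

\begin{proof}
All inequalities below are for sufficiently large $d$. Set
\[
M=d^{12},\qquad t_0=2d\ln M,\qquad B=5t_0,\qquad L=8\ln^2M,\qquad\sigma=\frac{44\ln^2M}{d}.
\]
We work at this noise level and make a small dilation at the end.

\medskip\noindent\textbf{The classifier.}
For $a\in[1/M,1-1/M]$, define $\lambda(a)$ and $t(a)$ by
\[
\big(1-e^{-\lambda(a)}\big)^M=a,\qquad t(a)=t_0\,\lambda(a)^{1/d}.
\]
The inequalities $1-Mz\le(1-z)^M\le e^{-Mz}$ for $z\in[0,1]$ give
\begin{equation}\label{eq:lambda}
\frac1{M^2}\le e^{-\lambda(a)}\le\frac{\ln M}{M}.
\end{equation}
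Hence $1\le\lambda\le2\ln M$ and $t_0\le t\le2t_0$. Also, $\mathrm{d}a/\mathrm{d}\lambda=Me^{-\lambda}(1-e^{-\lambda})^{M-1}$ is a binomial probability, so it is at most $1$. Thus $\lambda'\ge1$, and
\begin{equation}\label{eq:tprime}
t'=\frac{t\,\lambda'}{d\cdot\lambda}\ge\frac{t_0}{2d\ln M}=1 .
\end{equation}

Call $x$ \emph{borderline} if $1/M\le s(x)\le1-1/M$. For borderline $x$, let
\[
T(x)=\{p\in\R^d:\ p\le x,\ \ s(p)\ge s(x)-t(s(x))\}.
\]
This is a simplex of volume $t(s(x))^d/d!$. For other $x$, let $T(x)=\emptyset$. By \eqref{eq:tprime}, $a-t(a)$ is nonincreasing. Therefore
\begin{equation}\label{eq:nested}
T(x)\subseteq T(x')\quad\text{whenever $x\le x'$ are both borderline.}
\end{equation}

Let $\mu$ be $d!/t_0^d$ times Lebesgue measure, on $\R^d$ or on the torus $\R^d/B\Z^d$. A \emph{list} $P$ is a Poisson process of intensity $\mu$ on the torus, viewed as a periodic subset of $\R^d$. Given lists $P_1,\dots,P_M$, define
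\[
f(x)=\begin{cases}
1&\text{if } s(x)>1-1/M,\\
1&\text{if $x$ is borderline and $P_j\cap T(x)\ne\emptyset$ for every $j$,}\\
0&\text{otherwise.}
\end{cases}
\]
By \eqref{eq:nested}, $f$ is monotone for every choice of lists.

Let $\bar T(x)$ be the image of $T(x)$ in the torus. Since $t<B$, the projection is injective on $T(x)$, so $\mu(\bar T(x))=\lambda(s(x))$ for borderline $x$. With independent lists, such an $x$ is therefore accepted with probability exactly $s(x)$. It follows that
\begin{equation}\label{eq:mean}
\big|\E_{P_1,\dots,P_M}f(x)-r(s(x))\big|\le1/M\qquad\text{for all }x\in\R^d.
\end{equation}

\medskip\noindent\textbf{A single list rarely matters.}
Let $\mathrm{dist}(x,x')=\min_{v\in B\Z^d}\|x-x'-v\|_1$.

\begin{claim}\label{cl:overlap}
If $\mathrm{dist}(x,x')\ge L$, then $\mu(\bar T(x)\cap\bar T(x'))\le2\ln M/M$.
\end{claim}

\noindent\emph{Proof.} We may assume that both points are borderline. If $T(x)$ meets $T(x')+v$, then $\|x-x'-v\|_\infty\le2t_0$. As $B>4t_0$, this holds for at most one $v\in B\Z^d$. If there is no such $v$ we are done. Otherwise put $x''=x'+v$.

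One of the sums $\sum_i(x_i-x_i'')^+$ and $\sum_i(x_i''-x_i)^+$ is at least $L/2$. By symmetry, suppose it is the first, and call it $D$. Write $t=t(s(x))$. Every point of the intersection lies below the coordinatewise minimum of $x$ and $x''$, whose total is $s(x)-D$. It also has total at least $s(x)-t$. So the intersection lies in a simplex of volume $((t-D)^+)^d/d!$, and its measure is at most
\[
\Big(\frac{(t-D)^+}{t_0}\Big)^d\le\lambda(s(x))\,e^{-dD/t}\le2\ln M\cdot e^{-dL/(4t_0)}=\frac{2\ln M}{M}.
\]

\begin{claim}\label{cl:far}
For all $x,y\in\R^d$, we have $\Pr[\mathrm{dist}(y+\sigma Z,x)<L]\le2^{-d}$.
\end{claim}

\noindent\emph{Proof.} Since $\varphi_\sigma$ is unimodal, each coordinate of $y+\sigma Z$ has density at most $1/(\sqrt{2\pi}\sigma)+1/B\le1/(2\sigma)$ modulo $B$. An $\ell_1$ ball of radius $L$ has volume at most $(2L)^d/d!\le(2eL/d)^d$. The probability is therefore at most $(eL/(\sigma d))^d=(8e/44)^d\le2^{-d}$.

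\medskip
For a list $P$, let $b_P(y)$ be the probability over $X=y+\sigma Z$ that $X$ is borderline and $P\cap T(X)=\emptyset$.

\begin{claim}\label{cl:moment}
For every $y\in\R^d$, we have $\Pr_P\big[b_P(y)>9\ln M/M\big]\le3^{-d^2}$.
\end{claim}

\noindent\emph{Proof.} Let $k=d^2$, and let $X_1,\dots,X_k$ be independent copies of $y+\sigma Z$. Put $W_l=0$ if $X_l$ is not borderline, and otherwise put
\[
W_l=\exp\Big(-\mu\Big(\bar T(X_l)\setminus\bigcup_{j<l}\bar T(X_j)\Big)\Big).
\]
The process $P$ misses a set of measure $z$ with probability $e^{-z}$. By Fubini's theorem,
\[
\E_P\big[b_P(y)^k\big]=\E[W_1\cdots W_k].
\]
Condition on $X_1,\dots,X_{l-1}$. By Claim \ref{cl:far}, except with probability $k2^{-d}$, the point $X_l$ is at distance at least $L$ from all of them. In that case, Claim \ref{cl:overlap} shows that the earlier simplices cover a part of $\bar T(X_l)$ of measure at most $2k\ln M/M\le1$. Then $W_l\le e\ln M/M$ by \eqref{eq:lambda}. Since $W_l\le1$ always,
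\[
\E[W_l\mid X_1,\dots,X_{l-1}]\le\frac{e\ln M}{M}+k2^{-d}\le\frac{3\ln M}{M}.
\]
Thus $\E_P[b_P(y)^k]\le(3\ln M/M)^k$, and Markov's inequality proves the claim.

\medskip\noindent\textbf{One choice of lists works for all contestants.}
Choose a grid $\mathcal G$ such that every point of $[-dB,dB]^d$ is within $\ell_\infty$ distance $\sigma/(dM)$ of $\mathcal G$. We can take $|\mathcal G|=e^{O(d\ln d)}$. Call a list \emph{good} if $b_P(y)\le9\ln M/M$ for all $y\in\mathcal G$. By Claim \ref{cl:moment} and a union bound, a list is good with probability at least $1-M^{-2}$.

Draw $P_1,\dots,P_M$ independently, each conditioned on being good. The conditioning changes their joint law by at most $1/M$ in total variation. Define
\[
\bar q(y)=\E\, r(s(y+\sigma Z)).
\]
By \eqref{eq:mean}, the mean of $q(y)$ over the lists is within $2/M$ of $\bar q(y)$.

Fix $y\in\mathcal G$, and let $q_{-j}(y)$ be the acceptance probability when the $j$th list is ignored. Then $q_{-j}(y)-b_{P_j}(y)\le q(y)\le q_{-j}(y)$. So replacing one good list by another changes $q(y)$ by at most $9\ln M/M$. McDiarmid's inequality \cite{McD89} says that a function of $M$ independent variables, each of which can change it by at most $\Delta$, deviates from its mean by more than $z$ with probability at most $2e^{-2z^2/(M\Delta^2)}$. Taking $z=M^{-1/3}=d^{-4}$ gives
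\[
\Pr\big[|q(y)-\bar q(y)|>d^{-4}+2/M\big]\le2\exp\Big(-\frac{2d^4}{81\ln^2M}\Big)<\frac1{|\mathcal G|}.
\]
We can therefore fix lists for which $u=q-\bar q$ satisfies $|u|\le d^{-4}+2/M$ on all of $\mathcal G$.

We next extend this bound to $\R^d$. The function $u$ is the Gaussian smoothing of $f-r\circ s$, which is at most $1$ in absolute value. Since $\int|\varphi'|\le1$ and $\int|\varphi''|\le1$,
\begin{equation}\label{eq:derivs}
|\partial_iu|\le1/\sigma,\qquad|\partial_i^2u|\le1/\sigma^2 .
\end{equation}
The first inequality gives $|u|\le d^{-4}+3/M$ on $[-dB,dB]^d$. Both $f$ and $s$ are invariant under translation by any $v\in B\Z^d$ with $s(v)=0$, and hence so is $u$. If $s(y)\in[-1,2]$, such a translation brings the first $d-1$ coordinates of $y$ into $[0,B)$, and the last coordinate then lies in $[-dB,dB]$. So the same bound holds at $y$.

If $s(y)\notin[-1,2]$, we use the fact that $f(x)=r(s(x))$ whenever $s(x)\notin[0,1]$. As $s(\sigma Z)$ has variance $\sigma^2d$, this gives $|u(y)|\le e^{-1/(2\sigma^2d)}\le1/M$. In all cases,
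\begin{equation}\label{eq:uniform}
|u(y)|\le\gamma:=2d^{-4}\qquad\text{for every }y\in\R^d.
\end{equation}

\medskip\noindent\textbf{From approximate to exact incentives.}
By Taylor's theorem, \eqref{eq:derivs} and \eqref{eq:uniform}, every step length $z>0$ gives
\[
|\partial_iu|\le\frac{2\gamma}{z}+\frac{z}{2\sigma^2}.
\]
With $z=2\sigma\sqrt\gamma$, the right side is $2\sqrt\gamma/\sigma\le1/d$. Since $r$ is $1$-Lipschitz, $\partial_i\bar q\le1$. Since $f$ is monotone, $\partial_iq\ge0$. Hence $0\le\partial_iq\le1+1/d$ everywhere.

Dilating by $1+1/d$ gives a monotone classifier that is manipulation-proof at noise
\[
(1+1/d)\sigma=(1+1/d)\,\frac{6336\ln^2d}{d}\le\frac{6400\ln^2d}{d}.
\]
Finally, $|\bar q-r\circ s|\le\sigma\sqrt d$, and the dilation changes $r\circ s$ by at most $1/d$. The new acceptance probability is thus within $\gamma+\sigma\sqrt d+1/d\le2\sigma\sqrt d$ of $r\circ s$.
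\end{proof}

For the populations of Proposition \ref{prop:ramp}, a translate of this classifier has accuracy and efficiency at least $E^*-O(\ln^2d/\sqrt d)$. \emph{A deterministic monotone rule can thus match the best manipulation-proof lottery up to $o(1)$, and be exactly fair across all costs that are at least $c$, while the noise in the total score vanishes.}

\section{Monotone Classifiers Cannot Do Much Better}\label{sec:lower}

We use the following theorem. Here $H$ is the binary entropy function, in bits.

\begin{theorem*}[Keller {\cite[Theorem 2 of the arXiv version]{Kel11}}]
There is a constant $c_0>0$ with the following property. Let $F:[0,1]^d\to\{0,1\}$ be measurable, let $Y$ be uniform on $[0,1]^d$, and let $p=\E F(Y)$. Then some coordinate $i$ satisfies
\[
\E\,H\big(\E[F(Y)\mid (Y_j)_{j\ne i}]\big)\ge c_0\,p(1-p)\,\frac{\ln d}{d}.
\]
\end{theorem*}

Using \eqref{eq:mp} at just one point, the Gaussian influence bound of \cite{KMS12} would give $\sigma=\Omega(\sqrt{\ln d}/d)$. We gain a further factor of $\sqrt{\ln d}$ by using the incentives of all contestants along a line.

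\begin{theorem}\label{thm:lower}
There is a constant $c_1>0$ such that, if a nontrivial monotone classifier on $\R^d$ is manipulation-proof at noise $\sigma$, then $\sigma\ge c_1\ln d/d$.
\end{theorem}

\begin{proof}
As $f$ is monotone and takes both values, $q(a\one)$ tends to $0$ as $a\to-\infty$ and to $1$ as $a\to\infty$. Choose $y$ with $q(y)=1/2$, and let $X=y+\sigma Z$.

Given the coordinates of $X$ other than the $i$th, the classifier is a threshold function of $X_i$. Write its threshold as $y_i+\sigma\theta_i$, where $\theta_i\in[-\infty,\infty]$. The conditional probability of acceptance is $\Phi(-\theta_i)$. Keller's theorem, applied to the uniform variables $\Phi(Z_j)$, gives an $i$ with
\begin{equation}\label{eq:keller}
\E\,H(\Phi(-\theta_i))\ge\frac{c_0\ln d}{4d}.
\end{equation}

Let $e_i$ be the $i$th unit vector. For every $a\in\R$ we have $q(y+\sigma ae_i)=\E\,\Phi(a-\theta_i)$. Differentiating in $a$ and using \eqref{eq:mp},
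\begin{equation}\label{eq:pivot}
\E\,\varphi(a-\theta_i)=\sigma\,\partial_iq(y+\sigma ae_i)\le\sigma .
\end{equation}
Hence $\Pr[|\theta_i-a|\le1/2]\le\sigma/\varphi(1/2)\le3\sigma$ for every $a$. Also $H(p)\le2\sqrt{p(1-p)}$, so $H(\Phi(-\theta))\le2e^{-\theta^2/4}$. Therefore
\[
\E\,H(\Phi(-\theta_i))\le6\sigma\sum_{a\in\Z}\ \max_{|\theta-a|\le1/2}e^{-\theta^2/4}=O(\sigma).
\]
Comparing with \eqref{eq:keller} proves the theorem.
\end{proof}

The same ideas determine the exponent of $d$ for other costs.

\begin{corollary}\label{cor:lp}
Let $1\le p<\infty$, and replace the cost by $\big(\sum_i((y_i'-y_i)^+)^p\big)^{1/p}$. For large $d$, the least noise at which a nontrivial monotone classifier can be manipulation-proof lies between $\frac16d^{-1/p}$ and $6400\,d^{-1/p}\ln^2d$. For $p=2$, nontrivial linear classifiers need $\sigma\ge1/\sqrt{2\pi}$ in every dimension.
\end{corollary}

\begin{proof}
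By H\"older's inequality, the new cost is at least $d^{1/p-1}c(y,y')$. Dilating the classifier of Theorem \ref{thm:upper} by $d^{1-1/p}$ gives the upper bound.

For the lower bound, take $y$ and $\theta_i$ as in the proof of Theorem \ref{thm:lower}. Small moves along $\one$ are unprofitable, so $\sum_i\partial_iq(y)\le d^{1/p}$. We have $\Phi(\theta)\Phi(-\theta)\le\frac12e^{-\theta^2/2}\le\frac32\varphi(\theta)$. The Efron--Stein inequality and the identity in \eqref{eq:pivot} then give
\[
\frac14=\mathrm{Var}\,f(X)\le\sum_i\E\big[\Phi(\theta_i)\Phi(-\theta_i)\big]\le\frac32\,\sigma\sum_i\partial_iq(y)\le\frac32\,\sigma d^{1/p}.
\]

Finally, a manipulation-proof linear classifier has a unit normal $w\ge0$, since downward moves are free. A contestant on its boundary who moves along $w$ gains at rate $1/(\sqrt{2\pi}\sigma)$. For $p=2$ she pays at rate $1$.
\end{proof}

\section{Discussion}

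The large noise in \cite{BG20} is needed because the classifier is a threshold. With more cutoffs, or with more features and a nonlinear monotone rule, accurate measurements are compatible with a complete absence of manipulation.

Large noise does provide something that small noise does not. In \cite[Theorem 4]{BG20}, the fair classifier is also the one that an accuracy-maximizing Jury chooses. At small noise we prove only that a fair and nearly optimal manipulation-proof classifier exists, and the Jury must be held to the rule she publishes. Since the rule is deterministic, compliance can be checked from the features and the decision in each individual case.

Theorem \ref{thm:cutoffs} is asymptotically exact. Theorems \ref{thm:upper} and \ref{thm:lower} differ by a factor of order $\ln d$, which we have not closed. The same factor separates the construction of \cite{AL93} from the bound of \cite{KKL88}. Our monotone classifier is also non-explicit, its lists have about $5^d\,d!$ entries per period, and its constants make it an asymptotic result. It would be interesting to find an efficiently computable classifier with the same guarantee.

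\begin{thebibliography}{HMPW16}

\bibitem[AKR+83]{AKR83}
R.~J. Aumann, Y.~Katznelson, R.~Radner, R.~W. Rosenthal, and B.~Weiss.
Approximate purification of mixed strategies.
\emph{Mathematics of Operations Research}, 8(3), 1983.

\bibitem[AL93]{AL93}
M.~Ajtai and N.~Linial.
The influence of large coalitions.
\emph{Combinatorica}, 13(2), 1993.

\bibitem[BG20]{BG20}
M.~Braverman and S.~Garg.
The role of randomness and noise in strategic classification.
In \emph{FORC}, 2020. arXiv:2005.08377. Theorem numbers refer to the arXiv version.

\bibitem[BL85]{BL85}
M.~Ben-Or and N.~Linial.
Collective coin flipping, robust voting schemes and minima of Banzhaf values.
In \emph{FOCS}, 1985.

\bibitem[BS11]{BS11}
M.~Br\"uckner and T.~Scheffer.
Stackelberg games for adversarial prediction problems.
In \emph{KDD}, 2011.

\bibitem[EN04]{EN04}
A.~Eremenko and D.~Novikov.
Oscillation of Fourier integrals with a spectral gap.
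\emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 83(3), 2004.

\bibitem[FK22]{FK22}
A.~Frankel and N.~Kartik.
Improving information from manipulable data.
\emph{Journal of the European Economic Association}, 20(1), 2022.

\bibitem[GG25]{GG25}
J.~Geary and H.~Gouk.
Strategic classification with randomised classifiers.
arXiv:2502.01313, 2025.

\bibitem[HMPW16]{HMPW16}
M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters.
Strategic classification.
In \emph{ITCS}, 2016.

\bibitem[IV24]{IV24}
P.~Ivanov and E.~Viola.
Resilient functions: Optimized, simplified, and generalized.
arXiv:2406.19467, 2024.

\bibitem[JMH21]{JMH21}
M.~Jagadeesan, C.~Mendler-D\"unner, and M.~Hardt.
Alternative microfoundations for strategic classification.
In \emph{ICML}, 2021.

\bibitem[Kel11]{Kel11}
N.~Keller.
On the influences of variables on Boolean functions in product spaces.
\emph{Combinatorics, Probability and Computing}, 20(1), 2011. arXiv:0905.4216.

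\bibitem[KKL88]{KKL88}
J.~Kahn, G.~Kalai, and N.~Linial.
The influence of variables on Boolean functions.
In \emph{FOCS}, 1988.

\bibitem[KMS12]{KMS12}
N.~Keller, E.~Mossel, and A.~Sen.
Geometric influences.
\emph{Annals of Probability}, 40(3), 2012.

\bibitem[McD89]{McD89}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.

\bibitem[Mek17]{Mek17}
R.~Meka.
Explicit resilient functions matching Ajtai--Linial.
In \emph{SODA}, 2017.

\bibitem[MWY24]{MWY24}
Y.~Ma, Y.~Wu, and P.~Yang.
On the best approximation by finite Gaussian mixtures.
arXiv preprint, 2024.

\bibitem[PP25]{PP25}
E.~M. Penn and J.~W. Patty.
Classification in equilibrium: Structure of optimal decision rules.
arXiv:2511.08347, 2025.

\bibitem[PS22]{PS22}
E.~Perez-Richet and V.~Skreta.
Test design under falsification.
\emph{Econometrica}, 90(3), 2022.

\bibitem[SZ26]{SZ26}
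S.~Si and Y.~Zhou.
Pitfall of precision in noisy signaling.
arXiv:2605.13039, 2026.

\bibitem[WCL22]{WCL22}
J.~Wu, Y.~Chen, and Y.~Liu.
Metric-fair classifier derandomization.
In \emph{ICML}, 2022.

\bibitem[Zyg02]{Zyg02}
A.~Zygmund.
\emph{Trigonometric Series}.
Cambridge University Press, third edition, 2002.

\end{thebibliography}
\end{document}
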